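# Short Proofs of the Complexity Bounds for Pipeline Parallel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colin, Dos Santos and Scaman studied the minimization of a convex $L$-Lipschitz function on a computation graph of depth $\Delta$. They proved a lower bound of order $(RL/\varepsilon)^2+\Delta RL/\varepsilon$ on the time needed, and showed that their algorithm PPRS attains this expression up to a factor $d^{1/4}$. We give short, self-contained proofs of both statements. The lower bound uses a single hard function, the $\ell_\infty$ distance to a point, written as a telescoping sum. This gives the stronger bound $\Delta(RL/\varepsilon)^2$, which is tight for the class of procedures they define. The upper bound replaces the differential calculus of Gaussian smoothing by one integral on a line. Their smooth lower bounds follow from the same lemma as the non-smooth one.

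## 1 Introduction

When the layers of a deep model are placed on different machines, one gradient requires a round trip through all of them. Pipelining [2] spreads this delay over many inputs. Colin, Dos Santos and Scaman [1] asked how much it can help in the worst case.

Their main result concerns convex $L$-Lipschitz objectives on $\mathbb R^d$ with a minimizer at distance $R$ from the starting point. It consists of a lower bound [1, Theorem 2] and a guarantee for *Pipeline Parallel Random Smoothing* (PPRS) [1, Theorem 3], respectively
$$
\Omega\left(\Big(\frac{RL}{\varepsilon}\Big)^2+\frac{RL}{\varepsilon}\Delta\right)
\qquad\text{and}\qquad
O\left(\Big(\frac{RL}{\varepsilon}\Big)^2+\frac{RL}{\varepsilon}\Delta d^{1/4}\right).
\tag{1}
$$

This paper proves both halves without quoting any complexity bound, smoothing lemma or convergence theorem. It rests on two observations.

1. A maximum is the sum of the increments of its running maxima. These increments can be placed alternately at the two ends of the pipeline, so one hard function accounts for both terms of the lower bound.
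2. On a line, the error of linearizing a convex $L$-Lipschitz function over a step of length $r$ is non-negative and has integral at most $Lr^2$. It is therefore small at a random point.

Theorems 1–3 below are numbered as in [1]. We do not treat its Theorem 4, on non-convex non-smooth objectives.

**Related work.** The lower bound argument outlined in [1] combines two hard functions, one for each term in (1). The closest earlier construction is that of Scaman et al. [3, Appendix B] for networks. It adds a maximum of coordinates, a sum of absolute differences, a linear term and a quadratic regularizer, and has four weights and two block lengths to balance. Our function needs no balancing, and its minimizer and Lipschitz constant can be read from its formula.

Separating odd and even terms is an idea of Arjevani and Shamir [4], and placing them on distant nodes appears in [3]. Maxima with staggered offsets are due to Nemirovski [5] (see also [6, Section 2]). Our smooth examples are variants of those of Nesterov [7] and Carmon et al. [8], and a two-part splitting of the latter is used in [9]. We do not know of an earlier use of telescoping to split Nemirovski's function.

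Accelerated randomized smoothing is due to Duchi, Bartlett and Wainwright [10]. The usual analysis shows that the smoothed function is differentiable, identifies its gradient, proves this gradient Lipschitz [10, 11], and applies the descent lemma. Lemma 2 replaces these four steps by one estimate. Its use of a bounded density is in the spirit of Kalai and Vempala [12]. The momentum computation that follows is classical: we use the arrangement of Tseng [13] and Chambolle and Dossal [14], with a variance term as in Lan [15]. The saving is thus smaller for the upper bound than for the lower bound.

## 2 Pipeline parallel optimization setting

We recall the model of [1], then state the lemma behind all the lower bounds.

**Optimization problem.** Let $G$ be a directed acyclic graph with an input node $0$, carrying $\theta\in\mathbb R^d$, and a single leaf. Every other node $i$ is a computing unit that applies a local function $f_i$ to the outputs of its parents. The leaf outputs the scalar $f_G(\theta)$ to be minimized. The depth $\Delta\ge1$ is the number of computing units on a longest directed path.

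**Regularity assumptions.** The objective $f_G$ is either $L$-Lipschitz or $\beta$-smooth for the Euclidean norm $\|\cdot\|$. As in [1], convexity and regularity constants refer to $f_G$ and not to the local functions. For a minimizer $\theta^*$, we write $R=\|\theta^*\|$ and $D=f_G(0)-f_G(\theta^*)$. *Precision* $\varepsilon$ means $f_G(\theta)-f_G(\theta^*)\le\varepsilon$ in the convex case and $\|\nabla f_G(\theta)\|\le\varepsilon$ in the non-convex case.

**Pipeline parallel optimization procedure.** Each node $i$, including the input node, has a memory $\mathcal M_{i,t}$, with $\mathcal M_{i,0}=\{0\}$. A *procedure* may only store in $\mathcal M_{i,t}$ linear combinations of the following vectors:

1. **Past values:** elements of $\mathcal M_{i,t-1}$.
2. **Forward passes** (for $i\ne0$): values $f_i(u)$.
3. **Backward passes:** products $\partial_if_j(u)^\top v$, where $j$ is a child of $i$ and $v\in\mathcal M_{j,t-1}$.

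The arguments $u$ of a local function are taken from the memories of its parents at time $t-1$. The output at time $t$ is an element of $\mathcal M_{0,t}$. Our lower bounds allow any number of passes per time step, and our upper bound uses at most one per unit.

At a point of non-differentiability, the lower bounds allow *any* element of the Clarke subdifferential $\partial$. We use three of its basic properties for locally Lipschitz functions [16]:

- It reduces to the gradient for $C^1$ functions.
- It satisfies $\partial(\varphi+\psi)\subset\partial\varphi+\partial\psi$.
- Its elements vanish in any coordinate on which the function locally does not depend.

**Chains.** A *chain* is a sum $\varphi_1+\dots+\varphi_d$ of locally Lipschitz functions on $\mathbb R^d$ such that:

- **(C1)** $\varphi_k$ depends only on the coordinates $\theta_1,\dots,\theta_k$;
- **(C2)** for $k\ge2$, $\partial\varphi_k(\theta)=\{0\}$ whenever $\theta_{k-1}=\theta_k=0$.

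**Lemma 1.** *For any chain $f$ and any graph $G$ of depth $\Delta$, there are local functions with $f_G=f$ and the following property. For every procedure and every $N\le d$, the $N$-th coordinate of the output is zero at all times $t\le(N-1)\Delta$.*

The odd terms are computed at one end of a longest path and the even terms at the other. Each coordinate must then cross the path before the next one can appear. The proof is in Appendix A.

## 3 Smooth optimization problems

This section is a by-product of Lemma 1 and is not needed for Section 4. As usual for lower bounds, the hard function and its dimension depend on $\varepsilon$.

### 3.1 Lower bounds

**Theorem 1 (Smooth lower bounds).** *Let $G$ have depth $\Delta$, let $\beta,R,D>0$, and let $\varepsilon>0$ be small enough. For some convex $\beta$-smooth $f_G$, every procedure needs time $\Omega(\Delta\sqrt{\beta R^2/\varepsilon})$ to reach precision $\varepsilon$. For some non-convex $\beta$-smooth $f_G$, every procedure needs time $\Omega(\Delta\beta D/\varepsilon^2)$.*

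By Lemma 1, it suffices to exhibit long chains for which precision $\varepsilon$ forces $\theta_d\ne0$. They are given in Appendix B.

### 3.2 Optimal algorithm

One gradient costs time $2\Delta$. As observed in [1], the classical rates of accelerated and plain gradient descent [7] therefore match the two bounds.

## 4 Non-smooth optimization problems

We now turn to the two halves of (1).

### 4.1 Lower bound

**Theorem 2 (Convex non-smooth lower bound).** *Let $G$ have depth $\Delta$, let $L,R,\varepsilon>0$, and let $N\le d$ be a positive integer with $N<(RL/\varepsilon)^2$. There are local functions such that $f_G$ is convex and $L$-Lipschitz on $\mathbb R^d$, its minimizer has norm $R$, and no procedure reaches precision $\varepsilon$ by time $(N-1)\Delta$.*

*In particular, if $\varepsilon\le RL/2$ and $d\ge(RL/\varepsilon)^2$, the worst-case time is at least*
$$
\frac\Delta2\Big(\frac{RL}{\varepsilon}\Big)^2\ \ge\ \frac14\left(\Big(\frac{RL}{\varepsilon}\Big)^2+\frac{RL}{\varepsilon}\Delta\right).
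\tag{2}
$$

The hard function is $L\|\theta-b\|_\infty$ with $b_1>\dots>b_d>0$. The increments of its running maxima make it a chain, and its value is at least $Lb_N$ as long as $\theta_N=0$. These increments need not be convex, which the model permits. The proof is in Appendix C.

### 4.2 The PPRS algorithm

Write $f=f_G$. As in [1], a forward and a backward sweep at a point $x$ return a subgradient $\nabla f(x)$, which we take to be measurable in $x$.

> **Algorithm 1 (PPRS [1]).** Set $x_0=y_0=0$. For $t=0,1,\dots$, draw fresh independent $X_1,\dots,X_K\sim\mathcal N(0,I)$ and compute
> $$G_t=\frac1K\sum_{k=1}^K\nabla f(x_t+\gamma X_k),\qquad y_{t+1}=x_t-\eta G_t,\qquad x_{t+1}=y_{t+1}+\mu_t(y_{t+1}-y_t).$$
> The $K$ subgradients are pipelined. After $T$ iterations, return $y_T$.

The momentum is $\mu_t=(\lambda_t-1)/\lambda_{t+1}$, where $\lambda_0=0$ and $\lambda_t=\frac12\big(1+\sqrt{1+4\lambda_{t-1}^2}\big)$. The statement of [1, Theorem 3] leaves $\gamma$ unspecified, and we take $\gamma=\eta L$.

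**Theorem 3 (Convergence of PPRS).** *Let $f$ be convex and $L$-Lipschitz. For all $\eta>0$, $K\ge1$ and $n\ge2$,*
$$
\mathbb E f(y_n)-f(\theta^*)\ \le\ \frac{2R^2}{\eta n^2}+\frac{n\eta L^2}{2K}+\eta L^2\sqrt d.
\tag{3}
$$
*In particular, let $0<\varepsilon\le RL$ and*
$$
T=\Big\lceil\frac{5RLd^{1/4}}{\varepsilon}\Big\rceil,\qquad K=\Big\lceil\frac{T+1}{\sqrt d}\Big\rceil,\qquad \eta=\frac{Rd^{-1/4}}{L(T+1)}.
$$
*Then $\mathbb Ef(y_T)-f(\theta^*)\le\varepsilon$, and $y_T$ is computed in time at most*
$$
84\Big(\frac{RL}{\varepsilon}\Big)^2+12\,\frac{RL}{\varepsilon}\Delta d^{1/4}.
\tag{4}
$$

These are the values of $K$, $\eta$ and $\mu_t$ prescribed in [1]. For $\varepsilon>RL$, the starting point already has precision $\varepsilon$.

Since $\mu_0=-1$, the first iteration is idle: it leaves $x_1=0$. After $T$ effective iterations, that is for $n=T+1$, the bound (3) with the above $\eta$ and any $K$ equals
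$$
\frac{3LRd^{1/4}}{T+1}+\frac{LRd^{-1/4}}{2K},
$$
which is the explicit estimate displayed in [1].

**Randomized smoothing.** For $X\sim\mathcal N(0,I)$, define
$$
F(x)=\mathbb Ef(x+\gamma X),\qquad g(x)=\mathbb E\nabla f(x+\gamma X).
$$
The function $F$ is convex. Jensen's inequality and $\mathbb E\|X\|\le\sqrt d$ give
$$
f\le F\le f+\gamma L\sqrt d.
\tag{5}
$$
We never differentiate $F$. The only other fact needed is the following.

**Lemma 2.** *For all $x,y\in\mathbb R^d$,*
$$
0\ \le\ F(y)-F(x)-\langle g(x),y-x\rangle\ \le\ \frac{L}{2\gamma}\|y-x\|^2.
$$

Lemma 2 gives a one-step inequality whose weighted sum is (3). The lemma and the theorem are proved in Appendix D.

**Gradient computation using pipeline parallelization.** We use the schedule of [1, 2]. Let $\ell(i)\in\{1,\dots,\Delta\}$ be the number of edges of a longest path ending at unit $i$. This unit runs the forward pass of sample $k$ at time $\ell(i)+k-1$, and its backward pass at time $(K+\Delta-1)+\Delta-\ell(i)+k$. Since $\ell$ increases strictly along edges, every pass finds its inputs ready. One iteration therefore takes time $2(K+\Delta-1)$.

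**Remark (Scope of the lower bound).** For $d\approx(RL/\varepsilon)^2$, the left side of (2) can exceed (4). There is no contradiction: the Gaussian perturbations do not lie in the span of the memory, so PPRS is not a procedure in the sense of Section 2. The lower bound of [1] is stated for this same class. There as here, the factor $d^{1/4}$ compares the two expressions in (1). Within the class, subgradient descent takes time $O(\Delta(RL/\varepsilon)^2)$, so Theorem 2 is tight. In particular, the speed-up of PPRS requires leaving the span.

## 5 Conclusion

The lower bounds of [1] all follow from the fact that each coordinate of a chain costs time $\Delta$. The $\ell_\infty$ distance to a suitable point is a chain, which shortens the non-smooth proof and strengthens its conclusion. The guarantee for PPRS needs only the monotonicity of slopes on a line, a bound on the Gaussian density, and the classical momentum identity.

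# Supplementary material

## A Proof of Lemma 1

Label a longest path $0\to1\to\dots\to\Delta$. It ends at the leaf. Units off the path compute zero, and units on the path ignore all parents except their predecessor. Let $A=\sum_{k\text{ odd}}\varphi_k$ and $B=\sum_{k\text{ even}}\varphi_k$, and set
$$
f_1(\theta)=(\theta,A(\theta)),\qquad f_j(\theta,s)=(\theta,s)\quad(1<j<\Delta),\qquad f_\Delta(\theta,s)=s+B(\theta).
$$
If $\Delta=1$, set $f_1=A+B$ instead. In both cases $f_G=f$.

We follow only the $\theta$-part of the vectors stored at the nodes $j\in\{0,\dots,\Delta-1\}$. Put $p_k=0$ for odd $k$ and $p_k=\Delta-1$ for even $k$. The backward pass of unit $1$ writes a vector $v+a\nabla A(\theta)$ at node $0$, with $(v,a)$ read at node $1$. That of unit $\Delta$ writes a multiple of $\nabla B(\theta)$ at node $\Delta-1$. All other passes copy $\theta$-parts or contribute zero. Hence every $\theta$-part at node $j$ and time $t$ is a linear combination of:

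- (a) $\theta$-parts stored at time $t-1$ at nodes $j'$ with $|j'-j|\le1$;
- (b) elements of $\partial\varphi_k(\theta)$, where $p_k=j$ and $\theta$ is stored at node $j$ at time $t-1$.

Define
$$
\tau(i,j)=(i-1)\Delta+|j-p_i|,
$$
which increases with $i$ because $|j-p_i|\le\Delta-1$. We claim that **coordinate $i$ is zero at node $j$ at all times $t\le\tau(i,j)$.** Taking $i=N$ and $j=0$ then proves the lemma.

The claim holds at $t=0$. Assume it at time $t-1$, and let $1\le t\le\tau(i,j)$.

- In case (a), $t-1\le\tau(i,j')$, so coordinate $i$ is zero.
- In case (b) with $k<i$, coordinate $i$ is zero by (C1).
- In case (b) with $k\ge i$, we have $1\le t\le\tau(k,j)=(k-1)\Delta$. Thus $k\ge2$ and $t-1\le(k-1)\Delta-1=\tau(k-1,j)$. The induction hypothesis gives $\theta_{k-1}=\theta_k=0$, so $\partial\varphi_k(\theta)=\{0\}$ by (C2). ∎

## B Proof of Theorem 1

In this appendix, $\theta_0$ denotes a constant and not a coordinate.

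**Convex case.** Let $\theta_0=R/\sqrt d$ and $\varphi_k(\theta)=\frac\beta8(\theta_k-\theta_{k-1})^2$. The sum $f$ is a convex chain. It is $\beta$-smooth, since $\sum_k(v_k-v_{k-1})^2\le4\|v\|^2$ when $v_0=0$. It vanishes at $(\theta_0,\dots,\theta_0)$, which has norm $R$.

If $\theta_d=0$, the $d$ differences sum to $-\theta_0$, and Cauchy–Schwarz gives $f(\theta)\ge\beta R^2/(8d^2)$. Apply Lemma 1 with $N=d$ the largest integer strictly below $\sqrt{\beta R^2/(8\varepsilon)}$.

**Non-convex case.** Fix a $C^\infty$ function $\sigma$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[4,\infty)$, with $\sigma'>0$ on $(0,4)$. Let $\theta_0=1$ and
$$
h=\sum_{k=1}^d\varphi_k,\qquad \varphi_k(\theta)=\tfrac12\min(\theta_k,0)^2-\sigma(\theta_{k-1})\,\sigma(\theta_k+2).
$$
This is a chain because $\sigma(0)=\sigma'(0)=0$. Each coordinate occurs in at most two terms, so $h$ is $C$-smooth with $C$ independent of $d$. It is non-convex for $d\ge3$, since $h(se_2)=h(0)-\sigma(2)\sigma(s)$ for $s\ge0$. Every term is minimal at $(4,\dots,4)$, and $\Gamma=h(0)-\min h$ lies in $(0,d]$.

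Suppose $\theta_d=0$, and let $k$ be the first index with $\theta_k<1$. Then $\theta_{k-1}\ge1$, and $\varphi_{k+1}$, if present, is non-increasing in $\theta_k$. Considering $\theta_k<-1$ and $\theta_k\in[-1,1)$ separately gives
$$
-\frac{\partial h}{\partial\theta_k}\ \ge\ \max(-\theta_k,0)+\sigma(1)\sigma'(\theta_k+2)\ \ge\ c:=\min\Big(1,\ \sigma(1)\min_{[1,3]}\sigma'\Big)>0.
$$

Set $f(\theta)=a\,h(\theta/r)$ with $a=D/\Gamma$ and $r^2=aC/\beta$. This is a $\beta$-smooth chain with $f(0)-\min f=D$. Whenever $\theta_d=0$,
$$
\|\nabla f(\theta)\|\ge ca/r\ge c\sqrt{\beta D/(Cd)}.
$$
Apply Lemma 1 with $N=d$ the largest integer strictly below $c^2\beta D/(C\varepsilon^2)$. ∎

## C Proof of Theorem 2

Since $R/\sqrt N>\varepsilon/L$, there is a vector $b$ with
$$
\|b\|=R,\qquad b_1>\dots>b_d>0,\qquad b_N>\varepsilon/L.
$$
It is obtained by slightly perturbing the vector whose first $N$ entries are $R/\sqrt N$ and whose other entries are zero. The function $f(\theta)=L\|\theta-b\|_\infty$ is convex and $L$-Lipschitz, with minimum $0$ at $b$.

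Let $m_0=0$ and $m_k(\theta)=\max_{i\le k}|\theta_i-b_i|$. Then
$$
f=\sum_{k=1}^d\varphi_k,\qquad \varphi_k=L(m_k-m_{k-1}),
$$
and (C1) holds. If $k\ge2$ and $\theta_{k-1}=\theta_k=0$, then
$$
|\theta_k-b_k|=b_k<b_{k-1}\le m_{k-1}(\theta).
$$
The strict inequality between the two ends persists near $\theta$, so $\varphi_k$ vanishes near $\theta$. This is (C2).

By Lemma 1, every output $\theta$ up to time $(N-1)\Delta$ has $\theta_N=0$, and hence $f(\theta)\ge Lb_N>\varepsilon$.

For (2), let $\rho=RL/\varepsilon\ge2$ and take the largest integer $N<\rho^2$. Then $N-1\ge\rho^2-2\ge\rho^2/2$. Finally, $\Delta\rho^2$ is at least each of $\rho^2$ and $\Delta\rho$. ∎

## D Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** Write $y-x=ru$ with $r\ge0$ and $\|u\|=1$. Decompose $\gamma X=Zu+W$, where $W\perp u$ and $Z\sim\mathcal N(0,\gamma^2)$ is independent of $W$. Condition on $W$.

The slope $\psi(z)=\langle\nabla f(x+W+zu),u\rangle$ is a subgradient of the convex function $z\mapsto f(x+W+zu)$. It is therefore non-decreasing with values in $[-L,L]$, and this function is a primitive of it. The quantity to be bounded is the expectation of $e(Z)$, where
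$$
e(z)=f(y+W+zu)-f(x+W+zu)-r\psi(z)=\int_0^r\big(\psi(z+s)-\psi(z)\big)\,ds\ \ge\ 0.
$$
For all $M,s>0$,
$$
\int_{-M}^M\big(\psi(z+s)-\psi(z)\big)\,dz=\int_M^{M+s}\psi-\int_{-M}^{-M+s}\psi\ \le\ 2Ls.
$$
Hence $\int_{\mathbb R}e\le Lr^2$. The density of $Z$ is at most $1/(\gamma\sqrt{2\pi})\le1/(2\gamma)$, so $0\le\mathbb E[e(Z)\mid W]\le Lr^2/(2\gamma)$. ∎

**Proof of Theorem 3.** Since $\|G_t\|\le L$, each iterate is bounded and all expectations below are finite.

*One step.* Let $\mathbb E_t$ denote expectation given the samples drawn before iteration $t$, and let $g=g(x_t)$. Then $\mathbb E_tG_t=g$ and, by independence, $\mathbb E_t\|G_t\|^2-\|g\|^2\le L^2/K$.

Let $w$ be any point determined by those earlier samples. Apply Lemma 2 at $x_t$, using the upper bound for $y_{t+1}$ and the lower bound for $w$. Since $\gamma=\eta L$,
$$
F(y_{t+1})-F(w)\ \le\ \langle g,\,x_t-w-\eta G_t\rangle+\tfrac\eta2\|G_t\|^2.
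$$
Multiply by $2\eta$ and add $\|y_{t+1}-w\|^2=\|x_t-w-\eta G_t\|^2$. The terms linear in $x_t-w$ cancel in expectation, and the terms in $\eta^2$ sum to $2\eta^2(\mathbb E_t\|G_t\|^2-\|g\|^2)$. Thus
$$
\mathbb E_t\Big[2\eta\big(F(y_{t+1})-F(w)\big)+\|y_{t+1}-w\|^2\Big]\ \le\ \|x_t-w\|^2+\frac{2\eta^2L^2}{K}.
\tag{6}
$$

*Summation.* For $t\ge1$ we have $\lambda_t\ge1$. Take $w=(1-1/\lambda_t)y_t+\theta^*/\lambda_t$, and put
$$
\delta_t=F(y_t)-F(\theta^*),\qquad u_t=\lambda_tx_t-(\lambda_t-1)y_t-\theta^*.
$$
Then $\lambda_t(x_t-w)=u_t$, and the momentum rule gives $\lambda_t(y_{t+1}-w)=u_{t+1}$. By convexity of $F$ and the identity $\lambda_t^2-\lambda_t=\lambda_{t-1}^2$, we also have $\lambda_t^2(F(w)-F(\theta^*))\le\lambda_{t-1}^2\delta_t$. Multiplying (6) by $\lambda_t^2$ therefore yields
$$
\mathbb E\big[2\eta\lambda_t^2\delta_{t+1}+\|u_{t+1}\|^2\big]\ \le\ \mathbb E\big[2\eta\lambda_{t-1}^2\delta_t+\|u_t\|^2\big]+\frac{2\eta^2L^2}{K}\lambda_t^2.
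$$
Since $\lambda_0=0$, $\lambda_1=1$ and $x_1=0$, the bracket on the right equals $R^2$ at $t=1$. Summing over $1\le t\le n-1$ gives
$$
\mathbb E\delta_n\ \le\ \frac{R^2}{2\eta\lambda_{n-1}^2}+\frac{\eta L^2}{K}\sum_{t=1}^{n-1}\frac{\lambda_t^2}{\lambda_{n-1}^2}.
$$

From $\lambda_1=1$ and $\lambda_t\ge\lambda_{t-1}+\frac12$, we get $\lambda_{n-1}\ge n/2$. The sequence $\lambda_t^2$ starts at $0$ and has increasing increments $\lambda_t$. Hence $\lambda_t^2/\lambda_{n-1}^2\le t/(n-1)$, and the sum is at most $n/2$. By (5), $f(y_n)-f(\theta^*)\le\delta_n+\eta L^2\sqrt d$. This proves (3).

*Parameters.* Take $n=T\ge5$ and the stated $\eta$ and $K$. The three terms of (3) are at most $3$, $\frac12$ and $1$ times $RLd^{1/4}/T$, so their sum is at most $\varepsilon$.

With $\rho=RL/\varepsilon\ge1$, we have $T\le6\rho d^{1/4}$ and $T+1\le7\rho d^{1/4}$. The schedule of Section 4.2 then takes total time
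$$
2T(K+\Delta-1)\ \le\ \frac{2T(T+1)}{\sqrt d}+2T\Delta\ \le\ 84\rho^2+12\rho\Delta d^{1/4}.\qquad∎
$$
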